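\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hyp}[theorem]{HYPOTHESIS}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}{Notation}
\numberwithin{equation}{section}

\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\HG}{{\mathfrak H}}
\newcommand{\HB}{{\mathfrak H_1}}
\newcommand{\one}{\mathbf 1}
\newcommand{\V}{\mathcal V}
\newcommand{\Lap}{\mathcal L}
\newcommand{\Cau}{\mathcal C(1)}
\newcommand{\TV}{\mathrm{TV}}
\allowdisplaybreaks

\begin{document}
\title[A sampling threshold for non-ergodic Ornstein-Uhlenbeck processes]{A sharp sampling threshold for the efficiency bound of non-ergodic Ornstein-Uhlenbeck processes driven by general Gaussian processes}
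\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies how precisely the drift $\theta>0$ of an Ornstein-Uhlenbeck process can be estimated from $n$ equidistant observations on $[0,T_n]$, where $T_n\to\infty$ and $T_n/n\to0$. As in the work of Lu, the noise is Gaussian and the mixed derivative of its covariance differs by $O((st)^{H-1})$ from that of fractional Brownian motion (fBm), with $H\neq\frac12$ known. We also assume non-degeneracy: the covariance dominates a positive multiple of that of fBm. One explicit estimator has, for all such noises, rate $e^{\theta T_n}$ and a Cauchy limit whose scale is $\sqrt{\sin\pi H}$ times that of continuous-time least squares. We prove that this scale is the local asymptotic minimax bound for every noise in the class if and only if
\[
\log n=o(T_n^{2-2H})\quad(H<\tfrac12),\qquad n^{2H-1}=o(T_n^{2-2H})\quad(H>\tfrac12).
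\]
For $H\ge\frac34$ no sampling scheme meets this condition. For denser sampling we construct noises whose high frequencies carry a copy of their own future increments, and for which the bound is beaten by an arbitrarily large factor. For covariances between $1-r$ and $1+r$ times that of fBm, the infimum of the factors by which the scale can then be multiplied is exactly $\sqrt{1-r^2}$.
\end{abstract}
\maketitle

\section{Introduction}

The model in this paper is the non-ergodic Ornstein-Uhlenbeck (O-U) process
\begin{equation}\label{model}
\mathrm dX_t=\theta X_t\dif t+\mathrm dG_t,\qquad X_0=0,
\end{equation}
where $G$ is a continuous centered Gaussian process and $\theta>0$ is unknown. We ask how far the known estimators of $\theta$ can be improved.

In the ergodic case $\theta<0$, Chen and Zhou \cite{CZ} and Chen, Gu and Li \cite{CGL} studied least squares and moment estimators for noises whose covariance is a perturbation of that of fractional Brownian motion (fBm). Lower bounds for ergodic models driven by fBm itself are given in \cite{LNT,CT}.

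In the non-ergodic case, the least squares estimator (LSE) based on a continuous record has rate $e^{\theta T}$ and a Cauchy limit. This was proved for fBm in \cite{BEO} and under general sufficient conditions in \cite{EEO}. Discretized LSEs were shown to be $\sqrt{T_n}$-consistent in \cite{EAA}. Lu \cite{Lu} derived both results from the single Hypothesis \ref{hyp} below. For continuously observed fBm, Tanaka \cite{Ta} found that maximum likelihood multiplies the Cauchy scale of the LSE by $\sqrt{\sin\pi H}$; see also \cite{TXY}. Further limit theorems for discrete samples with fBm noise are in \cite{JPXYY}. We know of no lower bound for the general noises of \cite{Lu}.

Let $R(s,t)=E(G_sG_t)$ and $R_H(s,t)=\frac12(s^{2H}+t^{2H}-|t-s|^{2H})$.

\begin{hyp}\label{hyp}
For some $H\in(0,\frac12)\cup(\frac12,1)$ and $C_H'\ge0$,
\begin{equation}\label{Phi}
R(s,t)=R_H(s,t)+\int_0^s\!\!\int_0^t\Phi(u,v)\dif v\dif u,\qquad |\Phi(s,t)|\le C_H'(st)^{H-1}.
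\end{equation}
\end{hyp}

This is the integrated form of Hypothesis 1.1 of \cite{Lu}. It follows from that hypothesis, and implies it when $\Phi$ is continuous on $(0,\infty)^2$. Write $R_1\preceq R_2$ if $R_2-R_1$ is non-negative definite. We call $G$ \emph{non-degenerate} if $cR_H\preceq R$ for some $c>0$. For $0<r<1$, let $\mathcal G_r$ be the class of noises that satisfy Hypothesis \ref{hyp} and
\[
(1-r)R_H\preceq R\preceq(1+r)R_H.
\]

Put $Z_\infty=\int_0^\infty e^{-\theta s}G_s\dif s$ and $\sigma_G^2=H\Gamma(2H)\theta^{-2H}$, and let $\Cau$ be standard Cauchy. By \cite[Theorem 1.2]{Lu}, the LSE $\tilde\theta_T=X_T^2/(2\int_0^TX_s^2\dif s)$ satisfies $e^{\theta T}(\tilde\theta_T-\theta)\to s_{LS}\,\Cau$ in law, where $s_{LS}=2\sigma_G/\sqrt{E(Z_\infty^2)}$. Near time $T$, where $X$ is largest, $\Phi$ is of order $T^{2H-2}$. Tanaka's result therefore suggests that the best possible scale is always
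\begin{equation}\label{sstar}
s_*=\sqrt{\sin\pi H}\;s_{LS}.
\end{equation}
We show that this is true for the whole non-degenerate class precisely when the sampling is not too dense.

A \emph{sampling scheme} consists of the times $t_i=i\Delta_n$, $0\le i\le n$, where $n$ runs through an infinite set of integers, $\Delta_n\to0$ and $T_n=n\Delta_n\to\infty$. Its relevant characteristic is
\begin{equation}\label{rho}
\rho_n=\frac{b_n}{T_n^{2-2H}},\qquad
b_n=\begin{cases}\log n,&H<\frac12,\\ n^{2H-1},&H>\frac12.\end{cases}
\end{equation}
Let $P_\vartheta$ be the law of the sample when the drift is $\vartheta>0$. Estimators are allowed to depend on $R$.

\begin{defn}
A number $s$ is a \emph{lower bound at $\theta$} if, for all estimators $\hat\theta_n$, all $M_n\to\infty$ and all $x>0$,
\[
\liminf_{n\to\infty}\ \sup_{|\vartheta-\theta|\le M_ne^{-\theta T_n}}P_\vartheta\big(e^{\theta T_n}|\hat\theta_n-\vartheta|>x\big)\ge P(s|\Cau|>x).
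\]
An estimator has \emph{scale $s$ at $\theta$} if $e^{\theta T_n}(\hat\theta_n-\vartheta_n)\to s\,\Cau$ in law under $P_{\vartheta_n}$ whenever $\vartheta_n=\theta+O(e^{-\theta T_n})$. It has \emph{scale at most $s$} if, for all such $\vartheta_n$ and all $x>0$,
\[
\limsup_{n\to\infty} P_{\vartheta_n}(e^{\theta T_n}|\hat\theta_n-\vartheta_n|>x)\le P(s|\Cau|>x).
\]
\end{defn}

These definitions exclude superefficiency. If some estimator has scale at most $s'<s$, even along a subsequence, then a slowly growing $M_n$ shows that $s$ is not a lower bound.

Our first estimator is generalized least squares on a short final stretch of the sample. Put
\[
\delta_n=\Delta_n\lceil(\Delta_n\log T_n)^{-1}\rceil,\qquad m_n=\lceil\delta_n^{-1}\log\delta_n^{-1}\rceil,\qquad s_i=T_n-(m_n-i)\delta_n.
\]
Let $x_+=(X_{s_i})_{1\le i\le m_n}$ and $x_-=(X_{s_{i-1}})_{1\le i\le m_n}$. Let $\Sigma$ be the covariance matrix of $m_n$ consecutive increments of fBm with step $\delta_n$. For large $n$ define
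\begin{equation}\label{gls}
\theta_n^*=\frac1{\delta_n}\log\left|\frac{x_-^\top\Sigma^{-1}x_+}{x_-^\top\Sigma^{-1}x_-}\right|.
\end{equation}
This estimator uses $H$ but not $\Phi$. The main results are as follows.

\begin{theorem}\label{thmA}
Let $G$ satisfy Hypothesis \ref{hyp} and $cR_H\preceq R$ with $c>0$. Fix $\theta>0$ and a sampling scheme.
\begin{enumerate}
\item The estimator $\theta_n^*$ has scale $s_*$ at $\theta$.
\item If $\rho_n\to0$, or if one of $\Phi$ and $-\Phi$ is non-negative definite, then $s_*$ is a lower bound at $\theta$.
\item In all cases $\sqrt c\,s_*$ is a lower bound at $\theta$. If $G\in\mathcal G_r$, then so is $\sqrt{1-r^2}\,s_*$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thmB}
Let $H\in(0,\frac12)\cup(\frac12,1)$, $r\in(0,1)$ and $\theta_0,\varepsilon,\rho>0$. There is a noise $G\in\mathcal G_r$, with $\Phi$ continuous on $(0,\infty)^2$, that has the following property. For every sampling scheme with $\liminf\rho_n>\rho$, some estimator has scale at most
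\[
(\sqrt{1-r^2}+\varepsilon)\,s_*
\]
at every $\theta$ in a neighbourhood of $\theta_0$.
\end{theorem}

The factor in Theorem \ref{thmB} can be made arbitrarily small. By Theorem \ref{thmA}(3), $\sqrt{1-r^2}$ cannot be replaced by a smaller number. Applying Theorem \ref{thmB} along a subsequence gives the threshold.

\begin{corollary}\label{cor}
Fix $H\ne\frac12$, $\theta>0$ and a sampling scheme. Then $s_*$ is a lower bound at $\theta$ for every non-degenerate noise satisfying Hypothesis \ref{hyp} if and only if $\rho_n\to0$.
\end{corollary}

The following examples are verified at the end of Section \ref{proofs}.

\begin{example}\label{ex1}
Sub-fractional Brownian motion has covariance
\[
R(s,t)=s^{2H}+t^{2H}-\tfrac12\big((s+t)^{2H}+|t-s|^{2H}\big).
\]
For $H\ne\frac12$ it is non-degenerate and $\Phi$ is semidefinite. So $\theta_n^*$ is efficient for every sampling scheme.
\end{example}

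\begin{example}\label{ex2}
The same holds for bi-fractional Brownian motion, normalized so that
\[
R(s,t)=\tfrac12\big((s^{2h}+t^{2h})^K-|t-s|^{2H}\big),
\]
where $h\in(0,1)$, $K\in(0,2)$ and $H=hK\in(0,1)\setminus\{\frac12\}$.
\end{example}

\begin{example}\label{ex3}
Let $B$ be an fBm and let $f\in C_c^\infty(0,1)$ be non-negative and non-zero. Let $G$ be $B$ conditioned on $\int f\dif B=0$. Then Hypothesis \ref{hyp} holds, but $\theta=\int f\dif X/\int fX\dif t$ almost surely. So Hypothesis \ref{hyp} alone gives no lower bound for a continuous record.
\end{example}

\begin{remark}
The discrete results of \cite{Lu} assume that $n\Delta_n^{1+\alpha}\to\infty$ for some $\alpha>0$. For $H<\frac12$ this implies $\rho_n\to0$. For $\frac12<H<\frac34$, the condition $\rho_n\to0$ is the same assumption with the particular exponent
\[
\alpha=\frac{2H-1}{3-4H}.
\]
For $H\ge\frac34$ we always have $\rho_n\to\infty$. A continuous record contains arbitrarily dense samples, so in that setting $s_*$ fails to be a lower bound for the class for every $H\neq\frac12$.
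\end{remark}

\section{Preliminary}

Let $\V$ be the space of integrable functions of bounded variation on $\mathbb R$, with $|f|_\V=\|f\|_1+\TV(f)$. The Fourier transform satisfies $|\hat f(\lambda)|\le|f|_\V/(1+|\lambda|)$. The Hilbert space $\HB$ of two-sided fBm is the completion of $\V$ under
\begin{equation}\label{spec}
\langle f,g\rangle_\HB=\frac\kappa{2\pi}\int_{\mathbb R}\hat f(\lambda)\overline{\hat g(\lambda)}\,|\lambda|^{1-2H}\dif\lambda,\qquad\kappa=\Gamma(2H+1)\sin\pi H;
\end{equation}
see \cite{PT}. Hence $\|f\|_\HB\le C|f|_\V$. By scaling,
\begin{equation}\label{cell}
\|f\|_\HB\le C\delta^H\,\TV(f)\quad\text{if $f$ is supported in an interval of length $\delta$.}
\end{equation}

For $f,g\in\V$ vanishing on $(-\infty,0)$, write $G(f)=\int f\dif G$ and $\langle f,g\rangle_\HG=E(G(f)G(g))$. Put $\Phi(f,g)=\iint f(s)g(t)\Phi(s,t)\dif s\dif t$ and $\Lambda(f)=\int_0^\infty|f(t)|t^{H-1}\dif t$. Hypothesis \ref{hyp} gives the basic inequality of \cite{CZ,Lu}:
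\begin{equation}\label{basic}
\langle f,g\rangle_\HG=\langle f,g\rangle_\HB+\Phi(f,g),\qquad|\Phi(f,g)|\le C_H'\Lambda(f)\Lambda(g).
\end{equation}
In particular $\|f\|_\HG\le C|f|_\V$ and $E(G_t-G_s)^2\le C|t-s|^{2H}$. Non-degeneracy means that $\|f\|_\HG^2\ge c\|f\|_\HB^2$.

Let $\zeta_t^\vartheta=\int_0^te^{-\vartheta s}\dif G_s$ for $t\le\infty$, and $\zeta_t=\zeta_t^\theta$. Then $\zeta_\infty=\theta Z_\infty$, which has positive variance if $G$ is non-degenerate. When the drift is $\vartheta$,
\begin{equation}\label{dec}
X_t=e^{\vartheta t}\zeta_\infty^\vartheta-U_t,\qquad U_t=\int_t^\infty e^{\vartheta(t-s)}\dif G_s.
\end{equation}
The bounds above and $\mathrm dU=\vartheta U\dif t-\mathrm dG$ give, uniformly for $\vartheta$ near $\theta$ and $|t-s|\le1$,
\begin{equation}\label{Ubd}
EU_t^2\le C,\quad E(U_t-U_s)^2\le C|t-s|^{2H},\quad \|\zeta_\infty^\vartheta-\zeta_T\|_{L^2(P)}\le C(|\vartheta-\theta|+e^{-\theta T}).
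\end{equation}

\begin{notation}
Let $\mathfrak H_+$ be the closure of $C_c^\infty(0,\infty)$ in $\HB$. By truncation, translation and mollification, it contains every $w\in\V$ that vanishes on $(-\infty,0)$. Put
\[
\Lap_z(w)=\int_0^\infty e^{-zu}w(u)\dif u,\qquad J=J(\theta)=\frac{\theta^{2H-2}}{2\kappa}.
\]
Then \eqref{sstar} reads $s_*=(J\,E\zeta_\infty^2)^{-1/2}$.
\end{notation}

\begin{lemma}\label{const}
The functional $\Lap_\theta$ has norm $\sqrt J$ on $\mathfrak H_+$.
\end{lemma}
\begin{proof}
By \eqref{spec}, the map $w\mapsto F(z)=\sqrt\kappa\,z^{1/2-H}\Lap_z(w)$ is an isometry into the Hardy space of the right half-plane, with $\|F\|^2=\frac1{2\pi}\int|F(i\lambda)|^2\dif\lambda$. Its range contains $e^{-tz}z^{1/2-H}/(1+z)$ for all $t\ge0$. The function $z^{1/2-H}/(1+z)$ is outer, so the map is onto by the Beurling-Lax theorem. Finally, $\Lap_\theta(w)=\kappa^{-1/2}\theta^{H-1/2}F(\theta)$, and evaluation at $\theta$ has norm $(2\theta)^{-1/2}$.
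\end{proof}

\begin{notation}\label{grid}
Given $m$ consecutive intervals $I_i=(s_{i-1},s_i]$ of length $\delta$ and a number $\vartheta\ge0$, put
\[
p_i(t)=e^{\vartheta(s_i-t)}\one_{I_i}(t),\qquad \Pi f=\sum_{i=1}^m\frac{\int_{I_i}f}{\int p_i}\,p_i.
\]
When the drift is $\vartheta$, we have $X_{s_i}-e^{\vartheta\delta}X_{s_{i-1}}=G(p_i)$.
\end{notation}

\begin{lemma}\label{disc}
For bounded $\vartheta$, small $\delta$, real numbers $a_i$ and $f\in C^1(\mathbb R)$,
\begin{align}
\sum a_i^2&\le C\delta^{-2H}m^{(1-2H)_+}\Big\|\sum a_ip_i\Big\|_\HB^2,\label{inv}\\
\|\Pi f-f\one_{(s_0,s_m]}\|_\HB&\le C\delta^{H+1/2}(\|f\|_2+\|f'\|_2).\label{jack}
\end{align}
\end{lemma}
\begin{proof}
The Fourier transform of $\sum a_ip_i$ has modulus $|\hat p_1(\lambda)A(\delta\lambda)|$, where $A(x)=\sum_k a_ke^{-ikx}$. Since $|\hat p_1(\lambda)|\ge\delta/2$ for $|\lambda|\le\pi/\delta$,
\[
\Big\|\sum a_ip_i\Big\|_\HB^2\ge C^{-1}\delta^{2H}\int_{1/m\le|x|\le\pi}|A(x)|^2|x|^{1-2H}\dif x.
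\]
Now $\int_{-\pi}^\pi|A|^2=2\pi\sum a_i^2$, while $\int_{|x|\le1/m}|A|^2\le2\sum a_i^2$. This proves \eqref{inv}.

The function $q_i=(\Pi f-f)\one_{I_i}$ has integral zero, so it vanishes somewhere in $I_i$. Hence $\TV(q_i)\le C\mu_i$, where $\mu_i=\int_{I_i}(|f|+|f'|)$. We have
\[
|\langle q_i,q_k\rangle_\HB|\le C\delta^{2H}\mu_i\mu_k(1+|i-k|)^{2H-3}.
\]
For $|i-k|\le1$ this is \eqref{cell}. Otherwise the inner product equals $H(2H-1)\iint q_i(s)q_k(t)|t-s|^{2H-2}\dif s\dif t$, and we use $\int q_i=0$ and the mean value theorem. Summing over $i$ and $k$ bounds the square of the left side of \eqref{jack} by $C\delta^{2H}\sum\mu_i^2$. The Cauchy-Schwarz inequality on each $I_i$ finishes the proof.
\end{proof}

\begin{lemma}\label{weak}
Let $f_n\in\V$ be bounded in $\HB$. If $\|f_n\|_1$ is at most a power of $T_n$ and $\int_{-\infty}^{T_n/40}|f_n|\to0$, then $f_n\to0$ weakly in $\HB$.
\end{lemma}
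\begin{proof}
Functions $g$ with $\hat g\in C_c^\infty(\mathbb R\setminus\{0\})$ are dense in $\HB$. For such $g$, $\langle f_n,g\rangle_\HB$ is the integral of $f_n$ against a fixed Schwartz function, and so tends to zero.
\end{proof}

We use the local asymptotic minimax theorem for mixed normal experiments \cite{Je}, \cite[Theorem 7.12]{Ho}, in the following form.

\begin{theorem}\label{LAM}
Suppose that, for every bounded sequence $u=u_n$, under $P_{n,0}$,
\[
\log\frac{\mathrm dP_{n,u}}{\mathrm dP_{n,0}}=u\mathcal S_n-\frac{u^2}2\mathcal I_n+o_P(1),\qquad(\mathcal S_n,\mathcal I_n)\to(\sqrt{\mathcal I}\,N,\mathcal I)\ \text{in law},
\]
where $N$ is standard normal and independent of $\mathcal I>0$. Then, for all statistics $\hat u_n$, all $M_n\to\infty$ and all $x>0$,
\[
\liminf_{n\to\infty}\sup_{|u|\le M_n}P_{n,u}(|\hat u_n-u|>x)\ge P(|N|>x\sqrt{\mathcal I}).
\]
\end{theorem}

From now on we often write $T$ and $\Delta$ for $T_n$ and $\Delta_n$. Constants $C$ do not depend on $n$.

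\section{Proof of Theorem \ref{thmA} and Theorem \ref{thmB}}\label{proofs}

Until Theorem \ref{thmA} is proved, $G$ is as in that theorem. Let $S_n$ be the span of $p_1,\dots,p_n$, formed on the sampling grid with $\vartheta=\theta$. Define
\[
\ell(f)=\int_0^Tf(t)e^{\theta(t-T)}\dif t,\qquad J_n=\sup_{0\ne f\in S_n}\frac{\ell(f)^2}{\|f\|_\HG^2}.
\]
The map $f\mapsto f(T-\cdot)$ preserves the norm of $\HB$, so Lemma \ref{const} gives $J_n\le J/c$. Lemma \ref{lamn} shows that $J_n$ determines the information in the sample, and Lemmas \ref{cap} and \ref{info} estimate it.

\begin{lemma}\label{lamn}
Along any subsequence on which $J_n\to J_\infty>0$, the laws $P_{n,u}=P_{\theta+ue^{-\theta T}}$ satisfy the assumption of Theorem \ref{LAM} with $\mathcal I=J_\infty\zeta_\infty^2$.
\end{lemma}
\begin{proof}
Put $Y(f)=\int f\dif X-\theta\int fX\dif t$, so that $Y(p_i)=X_{t_i}-e^{\theta\Delta}X_{t_{i-1}}$. Let $f_1,\dots,f_n$ be an $\HG$-orthonormal basis of $S_n$. Observing the sample is equivalent to observing $y=(Y(f_j))_j$.

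Let $\xi=(G(f_j))_j$, a standard normal vector, and $l=(\ell(f_j))_j$. Since $e^{-\theta\cdot}\one_{(0,T]}\in S_n$, we can write $\zeta_T=z^\top\xi$. Then
\[
|l|^2=J_n,\qquad|z|^2=E\zeta_T^2,\qquad z^\top l=Te^{-\theta T}.
\]
Let the drift be $\vartheta=\theta+d$, where $d=ue^{-\theta T}$. Then $Y(f)=G(f)+d\int fX\dif t$, and \eqref{dec} gives
\[
y=A\xi+q,\qquad A=I+ulz^\top,\qquad q_j=\int f_jV\dif t,
\]
where
\[
V_t=\big[ue^{\theta(t-T)}(e^{dt}\zeta_\infty^\vartheta-\zeta_T)-d\,U_t\big]\one_{[0,T]}(t).
\]

We first bound $q$. By \eqref{Ubd}, with $\mu=CTe^{-\theta T}$, we have $EV_t^2\le\mu^2$ and $E(V_t-V_s)^2\le\mu^2|t-s|^{2H}$ for $s,t\in[0,T]$ with $|t-s|\le1$. So $E|\hat V(\lambda)|^2\le\mu^2T^2$. For $0<x\le1$, Plancherel's theorem gives
\[
E\int_{1/x\le|\lambda|\le2/x}|\hat V|^2\dif\lambda\le CE\|V_{\cdot+x}-V\|_2^2\le C\mu^2Tx^{2H\wedge1}.
\]
We sum over dyadic $x$, using $2H-1<2H\wedge1$. By non-degeneracy and \eqref{spec},
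\begin{equation}\label{qsmall}
E|q|^2=E\sup_{0\neq f\in S_n}\frac{(\int fV\dif t)^2}{\|f\|_\HG^2}\le CE\int|\hat V|^2|\lambda|^{2H-1}\dif\lambda\le CT^4e^{-2\theta T}.
\end{equation}

Next, $A^{-1}=I-u'lz^\top$ with $u'=u/(1+uTe^{-\theta T})$, and its operator norm is bounded. The centered Gaussian vector $\xi+A^{-1}q$ has covariance $I+\Xi$. By Bessel's inequality, $\|\Xi\|_{HS}\le2\gamma+\gamma^2$, where $\gamma^2=E|A^{-1}q|^2\to0$. Its relative entropy with respect to the law of $\xi$ is
\[
\tfrac12\big(\operatorname{tr}\Xi-\log\det(I+\Xi)\big)\le\|\Xi\|_{HS}^2
\]
for large $n$. By Pinsker's inequality, the total variation distance between the laws of $y$ and $A\xi$ tends to zero.

The log-density of the law of $A\xi$ with respect to that of $\xi$ is
\[
u'(z^\top y)(l^\top y)-\tfrac12u'^2J_n(z^\top y)^2-\log(1+uTe^{-\theta T}).
\]
Under $P_\theta$, the pair $(z^\top y,l^\top y)$ converges in law to independent centered normal variables with variances $E\zeta_\infty^2$ and $J_\infty$. The last display is therefore tight, and by the total variation estimate it differs from the true log-likelihood ratio by $o_P(1)$.
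\end{proof}

The sampling threshold comes from the next inequality.

\begin{lemma}\label{cap}
For $f\in S_n$ we have $\Lambda(f)^2\le Cb_n\|f\|_\HB^2$.
\end{lemma}
\begin{proof}
If $H>\frac12$, the Cauchy-Schwarz inequality and \eqref{inv} give
\[
\Lambda(f)^2\le CT^{2H-1}\|f\|_2^2\le C(T/\Delta)^{2H-1}\|f\|_\HB^2.
\]
If $H<\frac12$, write \eqref{spec} as a double integral and keep only the part where $st<0$:
\[
\|f\|_\HB^2=\frac{H(1-2H)}2\iint_{\mathbb R^2}\frac{(f(t)-f(s))^2}{|t-s|^{2-2H}}\dif s\dif t\ge H\int_0^Tf(t)^2t^{2H-1}\dif t.
\]
Also $(\int_\Delta^T|f|t^{H-1}\dif t)^2\le\log n\int_0^Tf^2t^{2H-1}\dif t$. On $(0,\Delta]$ the function $|f|$ is constant up to a factor $e^{\theta\Delta}$, so $(\int_0^\Delta|f|t^{H-1}\dif t)^2\le C\int_0^\Delta f^2t^{2H-1}\dif t$.
\end{proof}

\begin{lemma}\label{info}
We always have $\liminf J_n\ge J$. Under either assumption of Theorem \ref{thmA}(2), $J_n\to J$. If $G\in\mathcal G_r$, then $\limsup J_n\le J/(1-r^2)$.
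\end{lemma}
\begin{proof}
For a non-zero $w\in C_c^\infty(0,\infty)$ put $g=w(T-\cdot)$. Both $\Lambda(g)$ and $\Lambda(\Pi g)$ are $O(T^{H-1})$, and $\|\Pi g-g\|_\HB\to0$ by \eqref{jack}. By \eqref{basic}, $\|g\|_\HG$ and $\|\Pi g\|_\HG$ tend to $\|w\|_\HB$. Testing with $\Pi g\in S_n$ gives $\liminf J_n\ge\Lap_\theta(w)^2/\|w\|_\HB^2$. The first claim follows from Lemma \ref{const}.

Now choose $w$ within distance $\eta$ of the vector that represents $\Lap_\theta$ in $\mathfrak H_+$. Then $\|w\|_\HB\le\sqrt J+\eta$, and for $f\in S_n$,
\begin{equation}\label{rep}
|\ell(f)|\le|\langle f,g\rangle_\HB|+\eta c^{-1/2}\|f\|_\HG.
\end{equation}
Moreover $|\langle f,g\rangle_\HB|\le\|f\|_\HG\|g\|_\HG+|\Phi(f,g)|$. By \eqref{basic} and Lemma \ref{cap},
\[
|\Phi(f,g)|\le C_w\sqrt{\rho_n}\,\|f\|_\HG.
\]
If $\Phi$ is semidefinite, we have instead
\[
\Phi(f,g)^2\le\Phi(f,f)\Phi(g,g)\le(1+c^{-1})\|f\|_\HG^2\,C_wT^{2H-2}.
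\]
In both cases $\limsup\sqrt{J_n}\le\sqrt J+\eta+\eta c^{-1/2}$, and we let $\eta\to0$.

Finally let $G\in\mathcal G_r$. On the finite-dimensional space $S_n+\mathbb Rg$, write $\|f\|_\HG^2=\langle f,Qf\rangle_\HB$ with $Q$ self-adjoint. Its spectrum lies in $[1-r,1+r]$, where $1/x\le(2-x)/(1-r^2)$. Hence
\[
\langle f,g\rangle_\HB^2\le\|f\|_\HG^2\langle g,Q^{-1}g\rangle_\HB\le\|f\|_\HG^2\,\frac{2\|g\|_\HB^2-\|g\|_\HG^2}{1-r^2}.
\]
The numerator tends to $\|w\|_\HB^2$, and \eqref{rep} gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmA}]
Every subsequence has a further subsequence on which $J_n\to J_\infty\in[J,J/c]$. Along it, Lemma \ref{lamn} and Theorem \ref{LAM} give the lower bound $(J_\infty E\zeta_\infty^2)^{-1/2}=s_*\sqrt{J/J_\infty}$. Parts (2) and (3) now follow from Lemma \ref{info}.

For (1), let the drift be $\vartheta=\theta+O(e^{-\theta T})$. Use Notation \ref{grid} on the grid of \eqref{gls}, with $\delta=\delta_n$ and $m=m_n$. Note that $\delta\to0$, $\delta\ge1/\log T$ and $m\delta\to\infty$. By \eqref{inv} for step functions, $m$ and $\|\Sigma^{-1}\|$ are at most powers of $\log T$. Put
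\[
v_i=\delta e^{\vartheta(s_{i-1}-T)},\qquad a=\Sigma^{-1}v,\qquad f_n^0=\sum a_i\one_{I_i},\qquad f_n=\sum a_ip_i.
\]
By \eqref{dec} and \eqref{Ubd}, $\delta e^{-\vartheta T}x_-=\zeta_\infty v+O_P(\sqrt m\,e^{-\theta T})$. Therefore
\begin{equation}\label{ratio}
\frac{e^{\vartheta T}}\delta\left(\frac{x_-^\top\Sigma^{-1}x_+}{x_-^\top\Sigma^{-1}x_-}-e^{\vartheta\delta}\right)=\frac{\zeta_\infty G(f_n)+o_P(1)}{\zeta_\infty^2\,v^\top\Sigma^{-1}v+o_P(1)}.
\end{equation}
Up to a factor $1+O(\delta)$, the number $v^\top\Sigma^{-1}v=\|f_n^0\|_\HB^2$ is the supremum of $\Lap_\vartheta(f(T-\cdot))^2/\|f\|_\HB^2$ over step functions $f$ on this grid. It tends to $J$, by Lemma \ref{const} and by \eqref{jack} for step functions.

By \eqref{inv}, $\sum|a_i|\le C\delta^{-H}m^{\max(1/2,1-H)}$. So \eqref{cell} gives
\[
\|f_n-f_n^0\|_\HB\le C\delta^{1+H}\sum|a_i|\le C\delta m^{\max(1/2,1-H)}\to0.
\]
The function $f_n$ is supported in $[T/2,T]$ and $\|f_n\|_1$ is at most a power of $\log T$, so $\Lambda(f_n)\to0$. By \eqref{basic} and Lemma \ref{weak}, $EG(f_n)^2\to J$ and $E(G(f_n)\zeta_\infty)\to0$. Thus \eqref{ratio} converges in law to $s_*\Cau$. Expanding the logarithm in \eqref{gls} proves (1).
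\end{proof}

\begin{remark}
The lower bounds of Theorem \ref{thmA} that hold for every scheme also hold for a continuous record. Fix $T$ and refine the grid dyadically. Under $P_\theta$, the likelihood ratios converge almost surely, $l^\top y$ converges in $L^2$, and $J_n$ increases to a limit. Since \eqref{qsmall} is uniform in the grid, Fatou's lemma carries the total variation estimate of Lemma \ref{lamn} to the limit. Lemma \ref{info} applies to the limiting information by a diagonal choice of grids.
\end{remark}

We turn to the construction for Theorem \ref{thmB}. It correlates each wavelet coefficient of fBm of moderate scale near time $T$ with an average of many fine-scale coefficients from an earlier time. The average is spread thinly enough for \eqref{Phi} to hold.

Let $\psi$ be the Meyer wavelet. It is a real Schwartz function, $\hat\psi$ is supported in $\frac{2\pi}3\le|\lambda|\le\frac{8\pi}3$, and the functions $2^{j/2}\psi(2^j\cdot-k)$, $j,k\in\mathbb Z$, form an orthonormal basis of $L^2(\mathbb R)$. Following the wavelet expansion of fBm in \cite{MST}, define real Schwartz functions $\varphi$ and $\chi$ by
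\[
\hat\varphi=\kappa^{-1/2}|\lambda|^{H-1/2}\hat\psi,\qquad\hat\chi=\kappa^{1/2}|\lambda|^{1/2-H}\hat\psi.
\]
Put $\varphi_{jk}=2^{jH}\varphi(2^j\cdot-k)$ and $\chi_{jk}=2^{j(1-H)}\chi(2^j\cdot-k)$. By \eqref{spec}, the $\varphi_{jk}$ form an orthonormal basis of $\HB$, and $\langle f,\varphi_{jk}\rangle_\HB=\int f\chi_{jk}$. For $k\ge1$ and $x=2^jt>0$ we have $x\le k(1+|x-k|)$. The rapid decay of $\chi$ therefore gives
\begin{equation}\label{env}
\sum_{k\ge1}k^{H-1}|\chi_{jk}(t)|\le Ct^{H-1}\qquad(t>0,\ j\in\mathbb Z).
\end{equation}

Fix positive integers $L$ and $D$, to be chosen later. For large integers $p$ let
\[
\mathcal A_p=\{(j,k):|j|\le L,\ 2^p\le2^{-j}k<2^{p+1}\}.
\]
If $H>\frac12$, put $\nu=\frac{3-4H}{2H-1}$ and
\[
j_p=\max(L+3,\lceil\nu p\rceil-D),\qquad\mathcal B_p=\{(j_p,k):2^{p-2}\le2^{-j_p}k<2^{p-1}\}.
\]
If $H<\frac12$, put
\[
j_p=\lfloor2^{(2-2H)p-D}\rfloor,\qquad\mathcal B_p=\{(j,2^D):j_p\le j<j_{p+1}\}.
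\]
Let $N_p=|\mathcal B_p|$. There is a $p_0\ge L$ such that $j_p>L$ and $N_p\ge2^{p+L+1}\ge|\mathcal A_p|$ for $p\ge p_0$. The sets $\mathcal A_p$ and $\mathcal B_p$, $p\ge p_0$, are then pairwise disjoint.

The Hartley matrix $\big(N_p^{-1/2}(\cos+\sin)(2\pi kl/N_p)\big)_{0\le k,l<N_p}$ is orthogonal, and its entries are at most $\sqrt{2/N_p}$ in modulus. Index its columns by $\mathcal B_p$, and assign distinct rows $(O_{\tau\sigma})_\sigma$ to the elements $\tau\in\mathcal A_p$. Set
\[
\tilde\varphi_\tau=\sum_{\sigma\in\mathcal B_p}O_{\tau\sigma}\varphi_\sigma,\qquad\tilde\chi_\tau=\sum_{\sigma\in\mathcal B_p}O_{\tau\sigma}\chi_\sigma,
\]
and
\begin{equation}\label{noise}
\Phi(s,t)=r\sum_{p\ge p_0}\sum_{\tau\in\mathcal A_p}\big(\tilde\chi_\tau(s)\chi_\tau(t)+\chi_\tau(s)\tilde\chi_\tau(t)\big).
\end{equation}
The vectors $\varphi_\tau$ and $\tilde\varphi_\tau$ together form an orthonormal system. Let $W$ be the self-adjoint contraction of $\HB$ that exchanges each $\varphi_\tau$ with $\tilde\varphi_\tau$ and vanishes on the orthogonal complement of this system.

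\begin{lemma}\label{build}
The kernel \eqref{noise} is continuous on $(0,\infty)^2$, and \eqref{Phi} defines a noise $G\in\mathcal G_r$ with $\langle f,g\rangle_\HG=\langle f,(I+rW)g\rangle_\HB$.
\end{lemma}
\begin{proof}
Here constants may depend on $L$ and $D$. We claim that
\begin{equation}\label{thin}
|\tilde\chi_\tau(s)|\le C2^{p(H-1)}s^{H-1}\qquad(\tau\in\mathcal A_p,\ s>0).
\end{equation}
If $H>\frac12$, then $N_p\le k<2N_p$ on $\mathcal B_p$, so \eqref{env} bounds the left side by $CN_p^{1/2-H}s^{H-1}$. This suffices, because $N_p\ge2^{p(1+\nu)-D-2}$ and $(1+\nu)(H-\frac12)=1-H$. If $H<\frac12$, then $N_p^{-1/2}\le C2^{p(H-1)}$ and
\[
\sum_{\sigma\in\mathcal B_p}|\chi_\sigma(s)|\le C\sum_{j\in\mathbb Z}2^{j(1-H)}(1+2^js)^{-2}\le Cs^{H-1}.
\]
This proves \eqref{thin}.

On $\mathcal A_p$ we have $2^{p(H-1)}\le Ck^{H-1}$. By \eqref{thin}, and by \eqref{env} for the $2L+1$ levels $|j|\le L$, the absolute values of the terms of \eqref{noise} sum to at most $C(st)^{H-1}$. The convergence is locally uniform because $\chi$ decays rapidly. Termwise integration gives $\Phi(f,g)=r\langle f,Wg\rangle_\HB$. Since $\|W\|\le1$, we get $(1-r)R_H\preceq R\preceq(1+r)R_H$. So $R$ is a covariance, and $G$ has a continuous version by Kolmogorov's criterion.
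\end{proof}

We use the formula of Lemma \ref{build} to extend $\langle\cdot,\cdot\rangle_\HG$ to all of $\HB$. The next lemma shows that a sample above the threshold resolves the averages $\tilde\varphi_\tau$. From here on, $\Pi$ is formed on the sampling grid with some $\vartheta\in[0,2\theta_0]$, and all estimates are uniform in $\vartheta$.

\begin{lemma}\label{read}
Let $w\in C_c^\infty(0,\infty)$ with $\|w\|_\HB=1$, let $\eta,\rho>0$, and put $g=w(T-\cdot)$. The integers $L$ and $D$ can be chosen so that the following holds for every scheme with $\liminf\rho_n>\rho$. For large $n$ there is a finite linear combination $g_0$ of the $\varphi_\tau$, $\tau\in\bigcup_p\mathcal A_p$, not depending on $\vartheta$, such that, with $\phi=Wg_0$:
\begin{enumerate}
\item $\|g_0\|_\HB\le1$ and $\|g-g_0\|_\HB\le\eta$;
\item $\|\phi\|_1$ is at most a power of $T$, and the integral of $|\phi|$ outside $[T/32,3T/4]$ tends to zero;
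\item $\limsup\|\Pi\phi-\phi\|_\HB\le\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) For $|j|>L$, the spectrum of $\varphi_{jk}$ avoids $9\cdot2^{-L}\le|\lambda|\le2^L$. Since $|\hat g|=|\hat w|$, Bessel's inequality lets us choose $L$ so that these levels contribute at most $\eta^2/2$ to $\|g\|_\HB^2$, for all $T$. For $|j|\le L$ we have $|\int g\chi_{jk}|\le C_{L,w}(1+|k-2^jT|)^{-1}$. So (1) holds for the projection $g_0$ of $g$ on the span of the $\varphi_{jk}$ with $|j|\le L$ and $|k-2^jT|\le L'$, where $L'$ is large and fixed.

For large $T$ these indices lie in sets $\mathcal A_p$ with $T/4\le2^p\le5T/4$. Let $\mathcal B$ be the union of the corresponding sets $\mathcal B_p$. Then
\[
\phi=\sum_{\sigma\in\mathcal B}\beta_\sigma\varphi_\sigma,\qquad\sum\beta_\sigma^2\le1.
\]

(2) The cardinality of $\mathcal B$ is at most a power of $T$, and $\|\varphi_{jk}\|_1=C2^{j(H-1)}$. This bounds $\|\phi\|_1$. On $\mathcal B$ we have $j\ge0$ and $2^{-j}k\le5T/8$. The rapid decay of $\varphi$ and $\varphi'$ therefore gives
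\[
\int_{3T/4}^\infty|\phi|\to0,\qquad\|\phi\one_{(T,\infty)}\|_\HB\le C\sum_{(j,k)\in\mathcal B}|\varphi\one_{(2^jT-k,\infty)}|_\V\to0.
\]
If $H>\frac12$, then also $2^{-j}k\ge T/16$. In the same way, $\int_{-\infty}^{T/32}|\phi|\to0$ and $\|\phi\one_{(-\infty,0]}\|_\HB\to0$. If $H<\frac12$, then $\mathcal B$ has at most one element on each level and its lowest level tends to infinity, so $\|\phi\|_1\to0$.

(3) In this step constants do not depend on $D$. We first bound the left tail when $H<\frac12$. Put $\epsilon_D=|\varphi\one_{(-\infty,-2^D]}|_\V$ and $\omega(x)=x^{1-H}/(1+x)$. By \eqref{spec} and the Cauchy-Schwarz inequality,
\[
\|\phi\one_{(-\infty,0]}\|_\HB^2\le C\epsilon_D^2\int_0^\infty\Big(\sum_j|\beta_{j,2^D}|\,\omega(2^{-j}\lambda)\Big)^2\frac{\mathrm d\lambda}\lambda\le C\epsilon_D^2,
\]
because $\sup_\lambda\sum_j\omega(2^{-j}\lambda)$ and $\int_0^\infty\omega(x)\dif x/x$ are finite. Here $\epsilon_D\to0$ as $D\to\infty$.

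Next let $\Omega$ be the largest value of $2^j$ on $\mathcal B$. The spectrum of $\phi$ lies in $1\le|\lambda|\le9\Omega$, so $\|\phi\|_2+\|\phi'\|_2\le C\Omega^{H+1/2}$ by \eqref{spec}. Then \eqref{jack} gives
\[
\|\Pi\phi-\phi\one_{(0,T]}\|_\HB\le C(\Omega\Delta)^{H+1/2}.
\]
If $H>\frac12$, the inequality $\rho_n\ge\rho$ says that $\Delta T^\nu\le\rho^{-1/(2H-1)}$. Since $\Omega\le2^{L+3}+C2^{-D}T^\nu$, we get $\limsup\Omega\Delta\le C2^{-D}$. If $H<\frac12$, it says that $T^{2-2H}\le\rho^{-1}\log n$. Then $\log\Omega\le C2^{-D}\log n$, so $\Omega\le\sqrt n$ for large $D$, and $\Omega\Delta\le T/\sqrt n\to0$. In both cases (3) holds for a large $D$ that does not depend on the scheme.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmB}]
Fix a small $\eta>0$. By Lemma \ref{const} and continuity, there is a $w\in C_c^\infty(0,\infty)$ with $\|w\|_\HB=1$ such that
\[
\Lap_\theta(w)>(1-\eta)\sqrt{J(\theta)}
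\]
for all $\theta$ in a neighbourhood of $\theta_0$ contained in $(0,2\theta_0)$. Take $L$, $D$, $g$, $g_0$ and $\phi$ from Lemma \ref{read}, and $G$ from Lemma \ref{build}. Define
\[
a_i=\int_{t_{i-1}}^{t_i}(g-r\phi)\dif t,\qquad\bar\theta_n=\frac1\Delta\log\left|\frac{\sum_{i=1}^na_iX_{t_i}}{\sum_{i=1}^na_iX_{t_{i-1}}}\right|.
\]

Fix $\theta$ in the neighbourhood, let the drift be $\vartheta=\theta+O(e^{-\theta T})$, and put $f_n=\Pi(g-r\phi)$. Then
\[
\sum a_i(X_{t_i}-e^{\vartheta\Delta}X_{t_{i-1}})=\frac{e^{\vartheta\Delta}-1}{\vartheta}\,G(f_n).
\]
By \eqref{dec}, \eqref{Ubd} and Lemma \ref{read}(2),
\[
e^{-\vartheta T}\sum a_iX_{t_{i-1}}\to\Lap_\theta(w)\zeta_\infty\quad\text{in probability.}
\]

The vectors $g_0$ and $\phi$ are orthogonal in $\HB$, have equal norms and are exchanged by $W$. Hence
\[
\|g_0-r\phi\|_\HG^2=(1+r^2-2r^2)\|g_0\|_\HB^2\le1-r^2.
\]
By \eqref{jack} and Lemma \ref{read}, $\limsup\|f_n-(g_0-r\phi)\|_\HB\le2\eta$. Since $\|\cdot\|_\HG\le\sqrt2\|\cdot\|_\HB$, we obtain
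\[
\limsup\|f_n\|_\HG\le\sqrt{1-r^2}+3\eta.
\]
Expanding the logarithm now gives
\[
e^{\theta T}(\bar\theta_n-\vartheta)=\frac{G(f_n)}{\Lap_\theta(w)\zeta_\infty}+o_P(1).
\]

The operator $\Pi$ does not increase the $L^1$ norm on any cell. So Lemma \ref{read}(2) and Lemma \ref{weak} show that $f_n\to0$ weakly in $\HB$. Consequently
\[
E(G(f_n)\zeta_\infty)=\langle f_n,(I+rW)e^{-\theta\cdot}\one_{(0,\infty)}\rangle_\HB\to0.
\]
The normalized error is therefore tight, and each of its subsequential limits is a centered Cauchy law of scale at most $(1-\eta)^{-1}(\sqrt{1-r^2}+3\eta)s_*$. It remains to take $\eta$ small.
\end{proof}

\begin{proof}[Verification of Examples \ref{ex1}--\ref{ex3}]
In Examples \ref{ex1} and \ref{ex2}, the kernel $\Phi$ equals, respectively,
\[
H(1-2H)(s+t)^{2H-2}\quad\text{and}\quad2h^2K(K-1)(st)^{2h-1}(s^{2h}+t^{2h})^{K-2}.
\]
Both satisfy \eqref{Phi}. Both are semidefinite, since a negative power is the Laplace transform of a positive measure. We can take $c=1$ when $H<\frac12$ in the first case and when $K\ge1$ in the second.

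For sub-fractional Brownian motion with any $H$, $\|f\|_\HG^2=\frac12\|f_{\rm odd}\|_\HB^2$, where $f_{\rm odd}$ is the odd extension of $f$. The Hilbert transform is bounded on $L^2(|\lambda|^a\dif\lambda)$ for $|a|<1$ \cite{HMW}. So multiplication by $\one_{(0,\infty)}$ is bounded on $\HB$, which gives non-degeneracy.

For bi-fractional Brownian motion with $K<1$ we use the Lamperti transform, as in \cite{LV}. Let $\mu_G$ and $\mu_H$ be the continuous spectral densities of $\varrho_G(x)=e^{-Hx}R(1,e^x)$ and $\varrho_H(x)=e^{-Hx}R_H(1,e^x)$. By the Molchan-Golosov representation of fBm, $\mu_H(\lambda)$ is a positive multiple of
\[
(H^2+\lambda^2)^{-1}\,|\Gamma(1-H+i\lambda)/\Gamma(\tfrac12+i\lambda)|^2.
\]
It is thus positive and of order $|\lambda|^{-1-2H}$ at infinity. The difference $\varrho_H-\varrho_G=\cosh Hx-\frac12(2\cosh hx)^K$ is a Schwartz function, so $\mu_G/\mu_H\to1$ at infinity. Write $1-(1-y)^K=\sum_{j\ge1}c_jy^j$, where $c_j>0$. Then
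\[
\varrho_G(x)=2^{K-1}\sum_{j\ge1}c_j\,\varrho_h(x)^j(\cosh hx)^{K-j}.
\]
Every term is positive definite, and the first has an everywhere positive spectral density. Hence $\inf\mu_G/\mu_H>0$, which is non-degeneracy.

In Example \ref{ex3}, normalize $\|f\|_\HB=1$. Then $\Phi(s,t)=-\gamma(s)\gamma(t)$, where $\gamma(t)=\partial_t\langle\one_{(0,t]},f\rangle_\HB$ is bounded, continuous and $O(t^{2H-2})$ at infinity. So \eqref{Phi} holds. Since $G(f)=0$, we have $\int f\dif X=\theta\int fX\dif t$. Finally $\int fX\dif t=G(F)$, where $F(s)=\one_{\{s>0\}}\int_s^\infty f(t)e^{\theta(t-s)}\dif t$. This function is positive near $0$, so it is not a multiple of $f$, and $G(F)\ne0$ almost surely.
\end{proof}

\end{document}
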